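\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PLI}{P\L{}I}
\newcommand{\kcPLI}{$\mathcal{K}_c$-\PLI}

\begin{document}

\title{\LARGE \bf A Short Proof of Contractivity for Gradient Flows under Generalized Polyak--\L{}ojasiewicz Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oliveira, de Oliveira, Sznaier and Sontag proved that the gradient flow of a coercive objective with a unique nondegenerate minimizer is contracting in a state-dependent Riemannian metric whenever a generalized Polyak--\L{}ojasiewicz inequality holds. Their metric is glued together from separate pieces. In this note, we define a metric on the whole space by one formula and verify it in three short paragraphs, using only continuity, compactness and the chain rule. The hypotheses, the regularity of the metric and the contraction rate are unchanged. The same metric also gives both of their curvature criteria for incremental exponential stability. For systems with multiple equilibria, we add a shorter proof of their characterization of global semistability.
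\end{abstract}

\begin{keywords}
gradient flows, contraction metrics, \L{}ojasiewicz inequality, semistability
\end{keywords}

\section{Introduction}

Two quantities govern the behavior of the gradient flow
\begin{equation}\label{eq:gf}
\dot x=-\nabla f(x).
\end{equation}
The gradient norm determines how fast the objective decreases, since
\begin{equation}\label{eq:descent}
\frac{d}{dt}f(x(t))=-\|\nabla f(x(t))\|^2,
\end{equation}
and the smallest eigenvalue of the Hessian determines how fast neighboring trajectories approach each other. A positive lower bound on this eigenvalue, that is, strong convexity, makes the flow a contraction in the Euclidean norm. The Polyak--\L{}ojasiewicz inequality (\PLI) \cite{karimi} and its generalizations
\begin{equation}\label{eq:pli}
\|\nabla f(x)\|\ge\alpha\big(f(x)-f^\ast\big),\qquad \forall x\in\R^n,
\end{equation}
bound only the first quantity. They allow negative curvature, so contraction has to be sought in a state-dependent metric, in the sense of \cite{lohmiller,forni}.

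Oliveira, de Oliveira, Sznaier and Sontag \cite[Thm.~1]{source}, extending earlier work of theirs, showed that such a metric exists when $f$ is coercive and has a unique, nondegenerate minimizer. It can be taken $C^1$ and uniformly positive definite, with any rate below the smallest Hessian eigenvalue at the minimizer. The purpose of this note is to give a simpler proof of that theorem.

Their metric has the form $e^{2v(f(x))}I$, and we keep this form. The idea of weighting a metric by the exponential of a Lyapunov function is taken in \cite{source} from Giesl \cite{giesl}, whose converse theorems treat general exponentially stable equilibria, both on compact sets and on the whole basin of attraction; see \cite{gieslperiodic} for periodic orbits. To reach the present statement through those theorems, one would still have to identify the basin and check the $C^1$ regularity and the uniform lower bound. The direct proof in \cite{source} is the simplest one known to us. It proceeds as follows. The shortfall in curvature is maximized over each level set, the maximum is shown to be upper semicontinuous, and a piecewise linear majorant of it is divided by $\alpha^2$. The quotient is singular at the minimum value. A sublevel set is therefore removed, and a cutoff lemma \cite[Lemma~7]{source} joins the resulting metric to a constant one, region by region.

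These steps can all be avoided. We measure the shortfall against the rate to be certified and divide it pointwise by $\|\nabla f\|^2$, \emph{before} taking any maximum. This quotient vanishes near the minimizer, so there is no singularity and nothing to glue. A single weighted maximum then turns it into a continuous function of the level. The weighted maximum is a variant of the classical Pasch--Hausdorff envelope \cite[Ch.~9]{rockafellar}.

The note makes three contributions.
\begin{enumerate}
\item We prove \cite[Thm.~1]{source} at full strength, with an explicit metric and no auxiliary lemma (Theorem~\ref{thm:main}).

\item We show that this same metric is bounded under the hypotheses of either \cite[Thm.~2]{source} or \cite[Thm.~3]{source}. Both results follow without the two further constructions used there (Theorem~\ref{thm:ies}).

\item We shorten the proof of the principal result of \cite{source} on multiple equilibria, \cite[Thm.~5]{source}, which relates incremental stability to the semistability of Bhat and Bernstein \cite{bhat2003,bhat2010} (Theorem~\ref{thm:semi}).
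\end{enumerate}

\section{Preliminaries}

\subsection{Stability Notions}

We follow the terminology of \cite{source}. Let $g:\R^n\to\R^n$ be $C^1$, with Jacobian $\nabla g$, and write $\varphi(x,t)$ for the flow of
\begin{equation}\label{eq:ode}
\dot x=g(x).
\end{equation}
The norm $\|\cdot\|$ is Euclidean. A metric $d$ on a closed subset of $\R^n$ is \emph{compatible} if it induces the Euclidean topology, and \emph{proper} if its closed balls are compact. A proper compatible metric is complete.

\begin{remark}\label{rm:proper}
Suppose that $d(x,y)\ge\|x-y\|$ and that $d(x,y)\to0$ as $y\to x$. Then $d$ has the same convergent sequences as the Euclidean metric, and its closed balls are closed and bounded. Hence $d$ is proper and compatible.
\end{remark}

\begin{definition}
Let $G$ be closed and forward invariant. The system is \emph{incrementally stable} (IS) on $G$ with respect to $d$ if
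\begin{equation}\label{eq:is}
d(\varphi(x,t),\varphi(y,t))\le\sigma(d(x,y))
\end{equation}
for all $x,y\in G$ and $t\ge0$, where $\sigma$ is of class $\mathcal K$ (continuous, strictly increasing and zero at zero). It is \emph{incrementally exponentially stable} (IES), with rate $\kappa>0$ and overshoot $c$, if the right side can be replaced by $c\,e^{-\kappa t}d(x,y)$.
\end{definition}

\begin{definition}
Let $S=\{x\in G:g(x)=0\}$ and $\dist(x,S)=\inf_{p\in S}d(x,p)$. All of the following notions are relative to $G$.
\begin{itemize}
\item The set $S$ is \emph{Lyapunov stable} if for each $\delta>0$ there is $\eta>0$ such that trajectories starting within distance $\eta$ of it remain within distance $\delta$. The same definition applies to a single equilibrium, where it does not depend on the choice of compatible metric.
\item The set $S$ is \emph{locally asymptotically stable} if, in addition, there is $\rho>0$ such that $\dist(x,S)<\rho$ implies $\dist(\varphi(x,t),S)\to0$.
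\item The system is \emph{globally semistable} if each point of $S$ is Lyapunov stable and the \emph{endpoint map} $P(x)=\lim_{t\to\infty}\varphi(x,t)\in S$ is defined on all of $G$.
\end{itemize}
\end{definition}

\subsection{Gradient Flows and Generalized Polyak--\L{}ojasiewicz Inequalities}

The objective $f:\R^n\to\R$ is always $C^2$ and attains its minimum value $f^\ast$. It is \emph{coercive} if its sublevel sets are compact. In that case \eqref{eq:descent} shows that the solutions of \eqref{eq:gf} exist for all $t\ge0$. We write
\begin{equation}
\lambda(x):=\lambda_{\min}(\nabla^2f(x)),
\end{equation}
which is a continuous function of $x$.

\begin{definition}
The objective satisfies a \kcPLI\ if \eqref{eq:pli} holds for a continuous $\alpha:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies a \emph{strong}-\PLI\ if $\alpha$ can be chosen unbounded and of class $\mathcal K$, with $\int_1^\infty\alpha(r)^{-2}\,dr<\infty$.
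\end{definition}

\subsection{Contractivity under Riemannian Metrics}

\begin{definition}
A \emph{Riemannian metric} is a $C^1$ map $M$ from $\R^n$ to the symmetric positive definite matrices. It is a \emph{global contraction metric} with rate $\kappa>0$ if
\begin{equation}\label{eq:contraction}
M\nabla g+\nabla g^\top M+\dot M\preceq-2\kappa M\quad\text{on }\R^n,
\end{equation}
where $\dot M_{ij}=\nabla M_{ij}\cdot g$. The distance $d_M(x,y)$ is the infimum of the lengths $\int_0^1(\gamma'^\top M(\gamma)\gamma')^{1/2}\,dr$ of piecewise $C^1$ paths $\gamma$ from $x$ to $y$.
\end{definition}

In the notation of \cite{source,giesl}, condition \eqref{eq:contraction} reads $\mathcal L_M\le-\kappa$.

\section{Unique equilibrium}

We first give the contraction metric and then determine when it is comparable to the Euclidean one.

\subsection{An explicit contraction metric}

The hypotheses are those of \cite[Assumption~1]{source}.

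\begin{assumption}\label{as:1}
The objective $f$ satisfies a \kcPLI, is coercive, and has exactly one global minimizer $x^\ast$, at which $\lambda(x^\ast)\ge\nu>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, let $\epsilon\in(0,\nu)$, and put $\kappa=\nu-\epsilon$. Define $q(x^\ast):=0$ and
\begin{align}
q(x)&:=\frac{\max\{\kappa-\lambda(x),0\}}{\|\nabla f(x)\|^2},\qquad x\ne x^\ast,\label{eq:q}\\
w(s)&:=\max_{y\in\R^n}\;q(y)\big(1-|f(y)-s|\big),\label{eq:w}\\
M(x)&:=\exp\Big(2\int_{f^\ast}^{f(x)}w(s)\,ds\Big)I.\label{eq:M}
\end{align}
Then $M$ is $C^1$, satisfies $M\succeq I$, and is a global contraction metric for \eqref{eq:gf} with rate $\nu-\epsilon$.
\end{theorem}

The proof is in the appendix, and the idea is the following. By \eqref{eq:descent}, the weight in \eqref{eq:M} raises the contraction rate at $x$ from $\lambda(x)$ to $\lambda(x)+w(f(x))\|\nabla f(x)\|^2$. The number $q(x)$ is the least nonnegative value of $w(f(x))$ that brings this rate up to $\kappa$, and the choice $y=x$ in \eqref{eq:w} shows that $w$ is at least that large. The level $s$ appears in the function being maximized, and not in the set over which the maximum is taken. This is why $w$ is continuous.

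\begin{remark}\label{rm:pli}
The \kcPLI\ is used only to exclude critical points other than $x^\ast$, and it may be replaced by that condition. In particular, $M$ does not depend on $\alpha$.
\end{remark}

\subsection{Incremental Exponential Stability from the same metric}

Integrating \eqref{eq:contraction} in the usual way gives estimates on pairs of trajectories.

\begin{corollary}\label{cor:distance}
In the setting of Theorem~\ref{thm:main}, the distance $d_M$ is proper and compatible, and
\begin{equation}\label{eq:dM}
d_M(\varphi(x,t),\varphi(y,t))\le e^{-\kappa t}d_M(x,y)
\end{equation}
for all $x,y\in\R^n$ and $t\ge0$. If
\begin{equation}\label{eq:c}
c:=\exp\int_{f^\ast}^\infty w(s)\,ds<\infty,
\end{equation}
then \eqref{eq:gf} is globally IES in the Euclidean norm, with rate $\kappa$ and overshoot $c$, and $x^\ast$ is globally exponentially stable.
\end{corollary}

Theorems 2 and 3 of \cite{source} now become two ways of checking that one integral converges.

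\begin{theorem}\label{thm:ies}
Let Assumption~\ref{as:1} hold, and suppose that for some $m>0$ either
\begin{enumerate}
\item[(a)] $\lambda\ge m$ outside a compact set $K$, or
\item[(b)] $\lambda\ge-m$ on $\R^n$ and $f$ satisfies a strong-\PLI.
\end{enumerate}
Then \eqref{eq:gf} is globally IES in the Euclidean norm and $x^\ast$ is globally exponentially stable. Any rate $\kappa\in(0,\nu)$ is admissible, provided that $\kappa\le m$ in case (a).
\end{theorem}

In case (a) the function $w$ vanishes at all high levels, and in case (b) its tail is bounded by a multiple of a translate of $\alpha^{-2}$. The details are in the appendix.

\subsection{Example of a nonconvex objective}

Condition \eqref{eq:c} can be checked without finding a comparison function. Take the coercive objective
\begin{equation}
f(x)=\tfrac14x^4-\tfrac12x^2+\tfrac34\sin(x^2)
\end{equation}
from \cite{source}, where it is shown that $0$ is the only critical point, that $f''(0)=\frac12$, and that $f''\ge-\frac52$. As $|x|\to\infty$ we have $f'(x)\sim x^3$ and $f(x)\sim x^4/4$. Therefore $q=O(f^{-3/2})$ and $w(s)=O(s^{-3/2})$. By Remark~\ref{rm:pli} and Corollary~\ref{cor:distance}, the flow is IES with every rate $\kappa\in(0,\frac12)$.

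\section{Multiple Equilibria}

Two distinct equilibria stay at a fixed distance from each other, so \eqref{eq:dM} cannot hold when there are several. The substitute found in \cite[Thm.~5]{source} applies to the general system \eqref{eq:ode}.

\begin{theorem}\label{thm:semi}
Let $G$ be closed, (path-)connected and forward invariant, with equilibrium set $S\ne\emptyset$. The following are equivalent.
\begin{enumerate}
\item For some proper compatible metric $d$ on $G$, the system is IS and $S$ is locally asymptotically stable.
\item The system is globally semistable relative to $G$.
\end{enumerate}
When these conditions hold, $P$ is continuous and $S$ is (path-)connected. Moreover, $d$ can be chosen as the restriction of a proper compatible metric on $\R^n$, with $\sigma(r)=r$.
\end{theorem}

The proof is in the appendix. For $(1)\Rightarrow(2)$, the argument in \cite{source} rests on one lemma about the boundary of the basin of attraction and another about $\omega$-limit sets. We observe instead that the asymptotic distance to $S$ is a continuous function that omits the interval $(0,\rho)$, so it vanishes identically. Trajectories are then Cauchy, by the argument familiar from Fej\'er monotone sequences \cite{bauschke}.

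For $(2)\Rightarrow(1)$, the supremum metric and the use of stability at the endpoint are those of \cite{source}. We shorten the verification by adding $t=\infty$ to the time axis. This also extends the metric from $G$ to $\R^n$, and it gives the continuity of $P$, which is due to \cite{bhat2010}.

\section{Conclusion}

The gradient flow of a coercive $C^2$ objective whose only critical point is a nondegenerate minimizer contracts the explicit metric \eqref{eq:M}. No interpolation between metrics is needed, because the required correction \eqref{eq:q} is continuous on the whole space. Euclidean incremental exponential stability follows whenever the integral in \eqref{eq:c} is finite, which covers both curvature regimes of \cite{source}. With several equilibria, the characterization of semistability reduces to the intermediate value theorem and the compactness of $[0,\infty]$.

\section{Appendix}

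\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $x\ne x^\ast$, then $f(x)>f^\ast$, so $\nabla f(x)\ne0$ by \eqref{eq:pli}. Since $\lambda(x^\ast)>\kappa$, the function $q$ is zero near $x^\ast$. Thus $q$ is continuous and nonnegative on $\R^n$, and $\lambda+q\|\nabla f\|^2\ge\kappa$ everywhere.

Fix $b\ge f^\ast$. For $s\le b$, the expression maximized in \eqref{eq:w} is nonpositive outside the compact set $\{f\le b+1\}$, and it is zero at the point $x^\ast$ of that set. On $(-\infty,b]$, therefore, $w$ is nonnegative and is the maximum of a jointly continuous function over a fixed compact set. As $b$ is arbitrary, $w$ is finite and continuous on $\R$. Taking $y=x$ gives $w(f(x))\ge q(x)$.

It follows that $M$ is $C^1$ and $M\succeq I$, and the chain rule gives $\dot M=-2w(f)\|\nabla f\|^2M$. Since $M$ is a positive multiple of $I$ and $\nabla g=-\nabla^2f\preceq-\lambda I$,
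\begin{equation*}
\begin{aligned}
M\nabla g+\nabla g^\top M+\dot M
&\preceq-2\big(\lambda+w(f)\|\nabla f\|^2\big)M\\
&\preceq-2\kappa M,
\end{aligned}
\end{equation*}
which is \eqref{eq:contraction}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:distance}}

\begin{proof}
For $u\in\R^n$, the vector $\xi(t)=\frac{\partial\varphi}{\partial x}(x,t)u$ solves $\dot\xi=\nabla g(\varphi(x,t))\xi$. By \eqref{eq:contraction}, $\frac{d}{dt}(\xi^\top M\xi)\le-2\kappa\,\xi^\top M\xi$ along the trajectory. The map $\varphi(\cdot,t)$ thus multiplies the length of every path by at most $e^{-\kappa t}$, which proves \eqref{eq:dM}.

Using $M\succeq I$ for the lower bound and the segment $[x,y]$ for the upper bound, we obtain
\begin{equation}\label{eq:compare}
\|x-y\|\le d_M(x,y)\le\|x-y\|\max_{z\in[x,y]}\|M(z)\|^{1/2}.
\end{equation}
By Remark~\ref{rm:proper}, $d_M$ is proper and compatible. Under \eqref{eq:c} the maximum in \eqref{eq:compare} is at most $c$, so \eqref{eq:dM} gives
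\begin{equation*}
\|\varphi(x,t)-\varphi(y,t)\|\le c\,e^{-\kappa t}\|x-y\|.
\end{equation*}
The case $y=x^\ast$ is global exponential stability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ies}}

\begin{proof}
We verify \eqref{eq:c}. Only points with $f(y)>s-1$ can give a positive value in \eqref{eq:w}.

In case (a), $\kappa\le m$ makes $q$ vanish outside $K$. Since $f$ is bounded on $K$, we have $w(s)=0$ for all large $s$.

In case (b), \eqref{eq:pli} and the monotonicity of $\alpha$ give
\begin{equation*}
w(s)\le\frac{\kappa+m}{\alpha(s-1-f^\ast)^2},\qquad s\ge f^\ast+2,
\end{equation*}
and the right side is integrable by the strong-\PLI.
\end{proof}

\subsection{Proof of Theorem \ref{thm:semi}}

\begin{proof}
$(1)\Rightarrow(2)$. For $x\in G$ put
\begin{equation*}
\ell(x):=\limsup_{t\to\infty}\dist(\varphi(x,t),S).
\end{equation*}
Then $\ell=0$ on $S$, and \eqref{eq:is} gives $\ell(x)\le\ell(y)+\sigma(d(x,y))$. Hence $\ell$ is finite and continuous. If $\ell(x)<\rho$, the trajectory of $x$ comes within distance less than $\rho$ of $S$, and so $\ell(x)=0$. Thus $\ell$ omits $(0,\rho)$, and the connectedness of $G$ forces $\ell\equiv0$.

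By \eqref{eq:is}, a trajectory that comes within $\delta$ of a point $p\in S$ remains within $\sigma(\delta)$ of $p$ from then on. So each equilibrium is Lyapunov stable. Since $\ell\equiv0$, it also follows that every trajectory has, for each $\delta>0$, a tail of diameter at most $2\sigma(\delta)$. By completeness it converges, and its limit lies in the closed set $S$.

$(2)\Rightarrow(1)$. Set $\varphi(x,\infty):=P(x)$. We claim that $\varphi$ is continuous on $G\times[0,\infty]$; only the points $(x,\infty)$ need to be checked. Let $B$ be a closed ball of positive radius centered at $P(x)$. Choose a relatively open neighborhood $U\subseteq G$ of $P(x)$ whose trajectories remain in $B$, and a finite $T$ with $\varphi(x,T)\in U$. Then
\begin{equation*}
\{y\in G:\varphi(y,T)\in U\}\times(T,\infty]
\end{equation*}
is a neighborhood of $(x,\infty)$ that $\varphi$ maps into $B$, which proves the claim. In particular, $P$ is continuous and $S=P(G)$ is (path-)connected.

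By Tietze's theorem, a continuous real function on a closed subset of a metrizable space extends continuously to the whole space. Applied to each coordinate, it extends $\varphi|_{G\times[0,\infty]}$ to a continuous map $F:\R^n\times[0,\infty]\to\R^n$. Define the metric
\begin{equation*}
d(x,y):=\max\Big\{\|x-y\|,\max_{t\in[0,\infty]}\|F(x,t)-F(y,t)\|\Big\}.
\end{equation*}
Because $[0,\infty]$ is compact, $d$ is finite and $d(x,y)\to0$ as $y\to x$. By Remark~\ref{rm:proper}, it is proper and compatible, both on $\R^n$ and on $G$.

For $x,y\in G$ we have $d(x,y)=\sup_{t\ge0}\|\varphi(x,t)-\varphi(y,t)\|$. Advancing both points by a time $\tau$ restricts this supremum to $t\ge\tau$, so \eqref{eq:is} holds with $\sigma(r)=r$. Consequently $\dist(\varphi(x,t),S)\le\dist(x,S)$. Also $\dist(\varphi(x,t),S)\le d(\varphi(x,t),P(x))\to0$. Hence $S$ is locally asymptotically stable.
\end{proof}

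\end{document}
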